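# Weisfeiler and Lehman Go Essential: CW Networks Beyond the WL Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

CW Networks (CWNs) lift a graph to a cell complex and pass messages between its cells. Bodnar et al. proved that they separate some graphs that 3-WL does not. We replace 3 by $\Omega(n)$ on $n$-vertex graphs, which is optimal up to a constant factor. A single polynomial-time lifting achieves this. It fills only the *essential* rings, adds at most one cell per edge, and works even when restricted to triangles. The original liftings cannot do the same with cells of bounded size, and we determine exactly which level of the WL hierarchy bounds each of them. We also prove that no equivariant choice of rings, of any size, makes CWNs at least as powerful as 3-WL. Finally, ring-based CWNs distinguish all outerplanar graphs, but fail on two molecular skeletons of treewidth two.

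## 1 Introduction

Message passing on a graph is bounded in expressive power by the Weisfeiler–Lehman (WL) test. Bodnar et al. [1] overcome this bound by attaching cells to the cliques, induced cycles or cycles of size at most $k$. Their networks match a colour refinement procedure on the resulting complex, called Cellular WL (CWL). They show that CWL is strictly more powerful than WL and, for suitable $k$, not less powerful than 3-WL.

Later results on subgraph counting [2, 3] and cycle-based networks [4] reach higher levels, but the substructures must grow with the level. Shortest cycle bases are known to separate a pair that 4-WL does not [5]. This leaves two questions. Can one small, efficiently computable lifting escape every level? Can "not less powerful" be improved to "at least as powerful"?

**Main Contributions** We answer both questions.

1. Filling the essential rings, or just the essential triangles, lets CWL separate bounded-degree graphs that $\Omega(n)$-WL cannot (Theorem 6 and Corollary 7).
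2. We find the exact WL level of each lifting in [1], for every $k$ (Theorem 8).
3. None of those liftings makes CWL at least as powerful as 3-WL, even for $k=\infty$. Nor does any equivariant rule for selecting rings (Theorem 9). With parallel cells and a third dimension, CWL can be made strictly more powerful than any given level (Proposition 10).
4. CWL with essential rings is complete on outerplanar graphs (Theorem 11).

## 2 Background

Graphs are finite and simple, and a *ring* is an induced cycle. We index the WL hierarchy as in [1]. Thus 2-WL is equivalent to WL, and $d$-WL is equivalent to the $(d-1)$-dimensional folklore test. Two graphs are indistinguishable by $d$-WL iff they satisfy the same sentences of the $d$-variable counting logic $\mathsf C^d$, iff Duplicator wins the bijective $d$-pebble game on them [6, 7, 8].

For a cell $\sigma$ of a regular cell complex, let $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$ be its boundary and co-boundary cells. CWL starts from a constant colouring $c$. In each round, $\sigma$ hashes its own colour, the multisets of colours on $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$, and two multisets of pairs $(c_\tau,c_\delta)$ with $\tau\ne\sigma$. The first ranges over $\delta\in\mathcal B(\sigma)\cap\mathcal B(\tau)$ and the second over $\delta\in\mathcal C(\sigma)\cap\mathcal C(\tau)$. Two complexes are distinguished if their colour histograms differ in some round.

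We write CWL($f$) for CWL applied after a lifting $f$. All our liftings are *skeleton-preserving*: the 1-skeleton of $f(G)$ is $G$. Hence CWL($f$) is at least as powerful as WL [1, Theorem 13].

**Definition 1.** For $3\le k\le\infty$, the liftings $k$-CL, $k$-IC and $k$-C fill the cliques, rings and cycles, respectively, that have at most $k$ vertices [1]. A **ring selection** chooses a set of rings in every graph and attaches one 2-cell to each. The choice must be equivariant, meaning that every graph isomorphism carries chosen rings to chosen rings.

A ring selection may depend on the whole graph and need not be computable.

**Definition 2.** The **level** of $f$ is the least $d\ge2$ such that $d$-WL distinguishes every pair that CWL($f$) distinguishes. It is $\infty$ if no such $d$ exists.

We add cycles as edge sets over $\mathbb F_2$. The next two notions come from the study of minimum cycle bases and chemical ring perception [9, 10].

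**Definition 3.** A cycle $Z$ is **relevant** if it is not a sum of shorter cycles. It is **essential** if it is not a sum of other cycles of length at most $|Z|$. The lifting **$k$-ER** fills the essential cycles of length at most $k$.

Essential cycles are relevant. Relevant cycles are rings, because a chord splits a cycle into two shorter ones. So $k$-ER is a ring selection.

**Proposition 4.** *For $3\le k\le\infty$, the lifting $k$-ER is computable in polynomial time. On a graph with $\kappa$ components it adds at most $|E|-|V|+\kappa$ cells.*

## 3 Cellular Weisfeiler Lehman and the WL Hierarchy

**Overview** We first ask which levels of the hierarchy bound CWL from above, and then which bound it from below. Proofs are in the appendices. Our starting point is the following result, restated in terms of levels.

**Theorem 5** ([1, Theorem 16]). *The liftings $k$-CL and $k$-IC have level greater than 3 for $k\ge4$, and so does $k$-C for $k\ge8$.*

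Our main result shows that no level can tell whether a graph has a short essential ring.

**Theorem 6.** *For every $d\ge2$ and $\ell\in\{3,4\}$ there are connected graphs $G,H$, with $O(d)$ vertices and maximum degree at most 27, that $d$-WL does not distinguish and that satisfy the following.*

1. *If $\ell=3$, then $G$ has an essential triangle and $H$ has none.*
2. *If $\ell=4$, then $G$ has an essential 4-cycle and $H$ has no relevant 4-cycle.*

One round of CWL counts the cells of each boundary size, which gives the next statement.

**Corollary 7.** *Let $f$ be $k$-ER with $3\le k\le\infty$, or any ring selection that chooses every essential 4-cycle and only relevant cycles. Then $f$ has level $\infty$. For infinitely many $n$, one round of CWL($f$) separates two $n$-vertex graphs of bounded degree that $\Omega(n)$-WL does not.*

The order $\Omega(n)$ is best possible, since $n$-WL distinguishes all $n$-vertex graphs. To see that the change of lifting is necessary, we make Theorem 5 exact. Let $h(k)$ be the largest treewidth of a homomorphic image of a cycle of length at most $k$.

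**Theorem 8.** *For every finite $k\ge3$, the liftings $k$-CL and $k$-IC have level exactly $k$. The lifting $k$-C has level exactly $h(k)+1$, which is $\Theta(k)$.*

The lower bounds follow from [2, 3]. What we add is that arbitrarily many rounds of message passing never raise the level above that needed to count the cells. Since $h(k)=2$ precisely for $3\le k\le7$ [11], all three thresholds in Theorem 5 are sharp.

The complex $k$-ER is a subcomplex of $k$-IC, so deleting cells raises the level from $k$ to $\infty$. One can also keep all cells of $k$-IC and record in one input bit whether each ring is essential. For finite $k$, the resulting test has level $\infty$ and is strictly more powerful than CWL($k$-IC).

We now turn to bounds from below. For finite $k$, graphs of large girth show that CWL misses pairs that 3-WL separates. One might hope to repair this with larger cells, a better choice of rings, or a connectivity assumption. None of these is enough.

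**Theorem 9.** *Let $m\ge4$.*

1. *There is a pair of $m$-connected chordal graphs distinguished by 3-WL, but not by CWL($k$-CL), CWL($k$-IC) or CWL($k$-C) for any $3\le k\le\infty$.*
2. *For every ring selection $f$, there is a pair of $m$-connected chordal graphs distinguished by 3-WL but not by CWL($f$). This holds even if $f$ also assigns the cells equivariant initial labels from a fixed finite set.*

The obstruction does not extend to all skeleton-preserving liftings.

**Proposition 10.** *For every $d\ge2$ there is a polynomial-time, skeleton-preserving lifting $f_d$ to complexes of dimension at most three such that CWL($f_d$) is strictly more powerful than $d$-WL.*

This lifting has cells for all $d$-tuples of vertices, so it is no cheaper than $d$-WL.

## 4 Molecular Graphs and CW Networks

CWNs are bounded by CWL, and they attain it given injective aggregators and enough layers [1, Theorem 18]. All the results above therefore apply to the networks. For fixed $k$, a layer on $k$-ER sends $O(|E|)$ boundary and upper messages on every graph.

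Many molecular graphs are outerplanar, and on these we obtain completeness.

**Theorem 11.** *On outerplanar graphs, $\infty$-ER and $\infty$-IC coincide. CWL with this lifting distinguishes any two non-isomorphic outerplanar graphs.*

The theorem does not extend to treewidth two.

**Example 12.** Take vertices $u_i$ for $i\in\mathbb Z_3$, and join $u_i$ to $u_{i+1}$ by two paths of length three. On each path, mark one interior vertex by attaching a leaf to it. In $G$, both marked vertices between $u_i$ and $u_{i+1}$ are adjacent to $u_i$. In $H$, one is adjacent to $u_i$ and the other to $u_{i+1}$. Then 3-WL distinguishes $G$ and $H$, but CWL does not with any of $k$-CL, $k$-IC, $k$-C or $k$-ER.

These graphs have 21 vertices and maximum degree four. Read as carbon skeletons, they differ in whether the two methyl groups on each hexagon are in positions 1,3 or 1,4.

## 5 Related Work, Discussion and Conclusion

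**Cell complex models** Path complexes [12] inherit the separation from 3-WL proved in [1]. Eitan et al. [13] use coverings to exhibit invariants that higher-order message passing cannot compute. Theorem 9(2) differs in that it holds against every ring selection. Akbari et al. [14] give logics for higher-order tests on a given complex, whereas we compare a test on the lifted complex with tests on the original graph.

**Substructures and cycle bases** Neuen [2] and Lanzinger and Barceló [3] determine the WL level of subgraph counts. Paolino et al. [4] escape $d$-WL using cycles of length $O(d^2)$. The closest predecessor of Theorem 6 is the separation from 4-WL by Yan et al. [5]. They also mention filling a shortest cycle basis with 2-cells, and note that the basis need not be unique. Essential rings require no such choice.

**Outerplanar graphs** Bause et al. [15] make WL complete on this class through a dedicated graph transformation. Coste et al. [16] do so on connected graphs by individualising a root. Our proof also uses Hamiltonian cycles and block trees, but it applies to the unmodified ring lifting of [1].

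**Techniques** Theorem 6 builds on the Cai–Fürer–Immerman construction [6] and its formulation by linear equations [17]. Our contribution is to realise the equations as dependencies among triangles while controlling all short cycles. Theorem 9(1) and Example 12 are inspired by Tutte's rotors [18].

**Limitations** The power in Corollary 7 comes from linear algebra performed during lifting. An artificial lifting could also encode a hard invariant; the point is that a standard, small set of rings already does. We do not claim that $k$-ER separates every pair that $k$-IC separates, and we report no experiments. We leave open whether Theorem 9(2) extends to arbitrary selections of cycles with chords.

**Conclusion** For the original liftings, the size of the cells fixes the WL level. Selecting essential rings removes this ceiling with linearly many cells, although no ring selection captures all of 3-WL.

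## A Proofs

### A.1 Equitable Colourings

A *common equitable colouring* of complexes $X,Y$ is a colouring of their cells with two properties. It has the same histogram on $X$ and $Y$. Across both complexes, the colour of a cell determines the multisets of colours on its boundary and co-boundary. The next lemma expresses the familiar reduction of CWL to colour refinement on a graph; compare [19].

**Lemma 13.** *CWL fails to distinguish $X$ and $Y$ iff they have a common equitable colouring. The same holds with initial labels, for colourings that determine the labels.*

*Proof.* If CWL fails, take its stable colouring on $X\sqcup Y$. Conversely, let $c$ be a common equitable colouring. The upper multiset of $\sigma$ lists $(c_\tau,c_\delta)$ for $\delta\in\mathcal C(\sigma)$ and $\tau\in\mathcal B(\delta)\setminus\{\sigma\}$, so it is determined by $c_\sigma$. The same is true of the lower multiset. By induction, the CWL colour in each round is a function of $c$, and the histograms agree. ∎

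### A.2 Proof of Theorem 6

**The equations** Cubic expanders have linear treewidth [20]. So there is a connected cubic graph $B$ with $O(d)$ vertices and treewidth at least $d+1$. Fix an order on $E(B)$ and an edge $e_0$ that lies on a cycle. Then $B-e_0$ is connected and has treewidth at least $d$.

Introduce variables $t$ and $x_{e,0},x_{e,1}$ for $e\in E(B)$. For $b\in\mathbb F_2^{V(B)}$, let $\Sigma_b$ consist of the following linear forms over $\mathbb F_2$, with their variables in the order written.

- The *special form* $x_{e_0,0}+x_{e_0,1}+t$.
- For each vertex $v$ with edges $e_1<e_2<e_3$, the four forms $x_{e_1,a_1}+x_{e_2,a_2}+x_{e_3,a_3}$ with $a_1+a_2+a_3=b_v$.

**The host graph** For each variable $x$, take new vertices $p_x,q_x$ joined by internally disjoint paths $P_x^0,P_x^1$. Their lengths are $2$ and $3$ if $x\neq t$, and $\ell-2$ and $2$ if $x=t$. Call their union the *loop* $L_x$.

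For each form $x+y+z$, add three new paths of length three, from $q_x$ to $p_y$, from $q_y$ to $p_z$ and from $q_z$ to $p_x$. For $j=0,1$, these *connectors* form a cycle $W^j$ with $P_x^j,P_y^j,P_z^j$. Its length is between 14 and 18, and
$$W^0+W^1=L_x+L_y+L_z.\tag{1}$$
A host cycle that is not a loop uses at least two connectors. Hence $L_t$, of length $\ell$, is the only host cycle of length at most four.

**The discs** For each of the cycles $W^j=w_1\dots w_s$, add a new cycle $z_1\dots z_s$, its *collar*, and a new *apex* $o$. Join $z_i$ to $w_i$, $w_{i+1}$ and $o$, with indices modulo $s$. The *disc* of $W^j$ consists of the triangles
$$w_iw_{i+1}z_i,\qquad z_iz_{i+1}w_{i+1},\qquad z_iz_{i+1}o.$$
Each new edge lies in exactly two of them, and their sum is $W^j$.

Call the resulting graph $G_b$. It is connected and has $O(d)$ vertices. Each variable occurs in at most five forms, so $p_x$ and $q_x$ have degree at most $2+5+20=27$. All other degrees are at most 18. Fix $u_0\in V(B)$ and put $G=G_0$ and $H=G_{\mathbf 1_{u_0}}$.

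**Lemma 14.** *Every triangle of $G_b$ other than $L_t$ belongs to a disc. If $\ell=4$, then $L_t$ is the only induced 4-cycle.*

*Proof.* The neighbourhood of an apex induces its collar. The neighbourhood of $z_i$ induces the 5-cycle $o\,z_{i-1}w_iw_{i+1}z_{i+1}$. This proves the first claim.

Let $\ell=4$, and suppose that $Z$ is an induced 4-cycle not contained in the host. Non-consecutive vertices of a collar have no common host neighbour. If $Z$ contained an apex, the opposite vertex would be such a neighbour. So $Z$ contains no apex, and it has a maximal run of one, two or three vertices of a collar, flanked by host vertices.

- A run $z_i$ is flanked by $w_i$ and $w_{i+1}$, which gives a chord.
- A run $z_iz_{i+1}$ must be flanked by $w_i$ and $w_{i+2}$. These are then adjacent, but the host has no triangle.
- A run $z_iz_{i+1}z_{i+2}$ requires a common host neighbour of $z_i$ and $z_{i+2}$.

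Each case is impossible. ∎

**Lemma 15.** *The loop $L_t$ is a sum of disc triangles in $H$, but not in $G$.*

*Proof.* Suppose a set of disc triangles sums to $L_t$. Since all non-host edges cancel, the set contains each disc entirely or not at all. Since the connectors cancel, it contains both discs of each form or neither. The loops are disjoint, so (1) shows that $t$ lies in the span of $\Sigma_b$. Conversely, if $t$ lies in this span, (1) writes $L_t$ as a sum of disc triangles. Finally, $t$ lies in the span iff every common zero of $\Sigma_b$ has $t=0$.

For $b=0$, the assignment $x_{e,a}=a$, $t=1$ is a common zero.

For $b=\mathbf 1_{u_0}$, take any common zero and put $\delta_e=x_{e,0}+x_{e,1}$. If $e,e'$ meet at $v$, adding two forms at $v$ that differ exactly at $e$ and $e'$ gives $\delta_e=\delta_{e'}$. By connectivity and the special form, every $\delta_e$ equals $t$. Thus $x_{e,a}=x_{e,0}+at$, and the forms at $v$ give $\sum_{e\ni v}x_{e,0}=b_vt$. Summing over $v$ yields $t=0$. ∎

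**Lemma 16.** *The graphs $G$ and $H$ are not distinguished by $d$-WL.*

*Proof.* We adapt the strategy of [21] and [2, Lemma 4.4]. Give each vertex of $G_b$ a *location* in $V(B)$. The vertices added for the forms at $v$, including their collars and apices, are located at $v$. The loops of $x_{e,0}$ and $x_{e,1}$ are located at one fixed endpoint of $e$. All remaining vertices are located at $u_0$. The graphs $G_0$ and $G_{\mathbf 1_u}$ coincide after deleting the vertices located at $u$.

For $e=uv\ne e_0$, exchanging $x_{e,0}$ and $x_{e,1}$ induces an isomorphism $G_b\to G_{b+\mathbf 1_u+\mathbf 1_v}$. This *flip* preserves locations and fixes every vertex not located at $u$ or $v$.

Since $B-e_0$ has treewidth at least $d$, a robber can evade $d$ cops on it [22]. Place the cops at the locations of the pebbles, and let $u$ be the robber's position under a winning strategy. Duplicator maintains a location-preserving isomorphism $\varphi:G_{\mathbf 1_u}\to H$ that maps each pebbled vertex of $G$ to its partner. No pebble is located at $u$, so the pebbles define a partial isomorphism from $G$ to $H$. Initially $u=u_0$ and $\varphi$ is the identity.

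Suppose Spoiler lifts a pebble. For each destination $w$ of the corresponding cop, the robber answers with a path in $B-e_0$ from $u$ to some $u_w\ne w$ that avoids the other cops. The flips along this path give an isomorphism $\psi_w:G_{\mathbf 1_{u_w}}\to G_{\mathbf 1_u}$ fixing the other pebbled vertices. Duplicator maps the vertices located at $w$ by $\varphi\psi_w$. These maps together form a bijection $V(G)\to V(H)$. If Spoiler then pebbles a vertex located at $w$, the invariant holds with $u_w$ and $\varphi\psi_w$. ∎

*Proof of Theorem 6.* By Lemma 14, every cycle other than $L_t$ of length at most $\ell$ is a sum of disc triangles. By Lemma 15, $L_t$ is therefore essential in $G$.

If $\ell=4$, the same lemmas show that every 4-cycle of $H$ is a sum of triangles, so none is relevant.

Let $\ell=3$. No member of a set of triangles with sum zero is essential. The four forms at a vertex of $B$ sum to zero, so their eight discs make up such a set. In $H$, Lemma 15 gives another such set, which contains $L_t$. It also contains both discs of the special form, since no other form involves $t$. These sets cover all triangles of $H$.

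Lemma 16 completes the proof. ∎

### A.3 Proof of Theorem 8

**Upper bounds** Let $d$ be the claimed level, and let $G,H$ be indistinguishable by $d$-WL. Consider numerical functions of at most $d$ vertex variables, defined on both graphs. Call one *invariant* if its value depends only on the $\mathsf C^d$-type of its argument.

Linear combinations and products that involve at most $d$ variables in total preserve invariance. So does summation over one variable, because the number of extensions of each type is expressible with a counting quantifier. An invariant function of no variables has the same value on $G$ and $H$.

Colour every clique of size at most $d$, including vertices and edges, by the set of types of its orderings. This colour determines the colours of its faces. For a clique of size less than $d$, summing over one further vertex shows that it also determines the number of cofaces of each colour. Summing over all variables gives equal histograms. Lemma 13 now settles $k$-CL.

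For $k$-IC and $k$-C, keep these colours on vertices and edges, and colour each 2-cell by the multiset $\mu$ of its edge colours. Put $j=|\mu|$, and let $I_\mu(x_1,\dots,x_j)$ indicate that $x_1\dots x_j$ is a filled cycle of colour $\mu$. The number of such cells on an edge $x_1x_2$ is
$$N_\mu(x_1,x_2)=\sum_{x_3,\dots,x_j}I_\mu(x_1,\dots,x_j),$$
and their total number is $\frac1{2j}\sum_{x_1,x_2} N_\mu(x_1,x_2)$. By Lemma 13, it suffices to show that $N_\mu$ is invariant. For $k$-IC this holds because $j\le d$.

For $k$-C, write $I_\mu$ as a sum, over the distinct orderings $(\gamma_1,\dots,\gamma_j)$ of $\mu$, of
$$\mathbf 1[x_1,\dots,x_j\text{ are distinct}]\prod_{i\in\mathbb Z_j}\mathbf 1[x_ix_{i+1}\text{ is an edge of colour }\gamma_i].$$
Möbius inversion on the partition lattice replaces the first factor by a linear combination of identifications of variables. Terms that identify consecutive variables vanish. In any other term, the variables are the vertices of a homomorphic image $F$ of $C_j$, and each factor is an invariant function on an edge of $F$.

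Take a tree decomposition of $F$ with bags of size at most $h(k)+1=d$. Root it at a bag containing the adjacent variables $x_1,x_2$, and sum out the other variables from the leaves upwards. Every intermediate function involves only the variables of one bag, so it is invariant.

**Lower bounds** We use the following result [2, Theorem 1.2 and Lemma 5.5]; see also [3]. Suppose that $d$-WL determines a finite sum $\sum_F\alpha_F\hom(F,\cdot)$, over pairwise non-isomorphic graphs $F$ with $\alpha_F\ne0$. Then every $F$ in the sum has treewidth at most $d-1$.

CWL($k$-CL) counts induced copies of $K_k$, and CWL($k$-IC) counts induced copies of $C_k$. Expand either count by inclusion–exclusion over non-edges, and then by Möbius inversion over identifications of vertices. The term $\hom(K_k,\cdot)$ arises exactly once, so the level is at least $k$.

CWL($k$-C) counts the $j$-cycles for each $j\le k$. Every homomorphic image of $C_j$ has a non-zero coefficient in this count [23], so the level is at least $h(k)+1$.

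Finally, $h(k)<k$. A connected graph with $s\ge2$ edges is a homomorphic image of $C_{2s}$, by traversing each edge twice. Cubic expanders therefore give $h(k)=\Omega(k)$. ∎

### A.4 Proof of Theorem 9

Let $R$ be a non-empty multiset of $m$-tuples of distinct elements of a set $T$. The graph $\Gamma(T,R)$ has a clique on $T$. For each occurrence of a tuple $r\in R$, it has a further clique $y_1,\dots,y_m$, called a *reader* of $r$, in which $y_i$ is joined to $r_1,\dots,r_i$.

Removing the vertices of each reader in the order $y_1,\dots,y_m$, and then those of $T$, is a perfect elimination order. So the graph is chordal. It is $m$-connected because each reader is joined to $T$ by the $m$ disjoint edges $y_ir_i$.

The vertex $y_i$ has degree $m-1+i$. In both constructions below, the vertices of $T$ have degree at least $2m$. Degrees therefore define $T$ and the position $i$ of each reader vertex. Represent a reader by its vertex $y_m$. Its entry $r_i$ is the unique vertex of $T$ adjacent to $y_i$ and, if $i>1$, not to $y_{i-1}$. Hence there is a $\mathsf C^3$ formula $P_i(x,z)$ stating that $z$ is the $i$-th entry of the reader $x$. By reusing variables,
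$$E_{ij}(x,x')=\exists z\,\big(P_i(x,z)\wedge P_j(x',z)\big)$$
is also in $\mathsf C^3$.

Define the *shape* of a clique inside $T$ to be its size. Any other clique meets a unique reader and has the form $\{y_i:i\in I\}\cup\{r_j:j\in J\}$. Its shape is $(I,J)$.

**Lemma 17.** *Suppose a group acts on $T$, preserves $R$, and is transitive on the $j$-subsets of $T$ for each $j\le \min(k,|T|)$. Then shapes form an equitable colouring of the $k$-CL complex of $\Gamma(T,R)$. Its histogram and incidence numbers depend only on $k$, $m$, $|T|$ and $|R|$.*

*Proof.* Each possible shape $(I,J)$ occurs once per reader. The faces and cofaces of such a clique lie within the reader and its tuple, which always induce the same labelled graph.

A $j$-subset of $T$ has all its faces in $T$. If $j<k$, it has $|T|-j$ cofaces in $T$. By transitivity and double counting, it also has $|R|/\binom{|T|}{j}$ cofaces of each possible shape $(\{i\},J)$ with $|J|=j$. ∎

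**Part 1** Let $T=\{1,\dots,m\}$. In $G$, take two readers for every even permutation. In $H$, take one reader for every permutation. The sentence
$$\exists x\,\exists x'\,\Big(x\ne x'\wedge\bigwedge_iE_{ii}(x,x')\Big)$$
holds only in $G$, so 3-WL distinguishes the graphs.

The alternating group $A_m$ is transitive on subsets of each size. Lemmas 13 and 17 therefore handle $k$-CL. They also handle $k$-IC, which equals 3-CL on chordal graphs.

For $k$-C, colour vertices and edges by shape, and colour cycles by their multisets of edge shapes. Let $D_+$ be the graph formed by $T$ and one reader for each even permutation, without the edges inside $T$. Define $D_-$ likewise for odd permutations. Then $G=K\cup D_+$ and $H=K\cup D_-$, where $K$ consists of the clique $T$ and a further set of even readers. Every odd permutation of $T$ extends to a shape-preserving isomorphism $D_+\to D_-$.

Fix an edge $e$ of $K$. A cycle through $e$ splits into its edge set $Q$ in $K$ and a system $Q'$ of disjoint paths in $D_\pm$ with ends in $T$. Let the *trace* of $Q'$ record the unordered pairs of ends of its paths and the set of its interior vertices that lie in $T$. Whether $Q\cup Q'$ is a cycle depends only on $Q$ and this trace.

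A non-empty trace is fixed by the transposition of the two ends of one path. This transposition is odd. It therefore gives a shape-preserving bijection between the path systems with that trace in $D_+$ and in $D_-$. The empty trace has exactly one system on each side. It follows that $e$ lies on equally many cycles of each colour in $G$ and in $H$.

In both graphs, shape-preserving automorphisms act transitively on the edges of each shape. For $G$, use $A_m$ and the exchange of the two sets of readers. For $H$, use $S_m$. Every edge shape occurs in $K$, so the number of cycles of each colour through an edge depends only on its shape, across both graphs. Summing over edges gives equal numbers of cycles of each colour, and Lemma 13 applies.

**Part 2** Let $L\ge1$ be the number of labels, and let $N$ be the number of shapes of cliques with at most three vertices. The number $N$ depends only on $m$. Choose an odd integer $M$ with more than $(L+1)^N$ divisors $s\ge2m$, and a power $q>1$ of two with $M\mid q-1$.

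Let $T=\mathbb F_q\cup\{\infty\}$. For each of these divisors $s$, choose $\lambda\in\mathbb F_q^*$ of order $s$. Let $R_s$ be the orbit of
$$r=(\infty,0,1,\lambda,\dots,\lambda^{m-3})$$
under $\mathrm{PGL}_2(q)$, and put $\Gamma_s=\Gamma(T,R_s)$.

This group is sharply 3-transitive on $T$. Hence $|R_s|=q^3-q$, and the group acts transitively on the cliques of each of the $N$ shapes. By equivariance, $f(\Gamma_s)$ either omits all cliques of a given shape or includes them all with one label. There are at most $(L+1)^N$ possible choices, so $f$ makes the same choice for two divisors $s<s'$. By Lemma 17 with $k=3$, shapes are a common equitable colouring of $f(\Gamma_s)$ and $f(\Gamma_{s'})$. They determine the labels, so CWL($f$) fails on this pair.

Now consider the $\mathsf C^3$ formula $S=E_{11}\wedge E_{22}\wedge E_{43}$. It holds for the readers of $gr$ and $g'r$ iff $g'$ sends $(\infty,0,1)$ to $(g(\infty),g(0),g(\lambda))$. This means $g'(z)=g(\lambda z)$ for all $z$. In $\Gamma_s$, the formula therefore defines a permutation of the readers whose cycles all have length $s$. The existence of a closed $S$-walk of length $s$ is expressible with three variables. It holds in $\Gamma_s$ and fails in $\Gamma_{s'}$. ∎

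### A.5 Proof of Proposition 10

We use the standard tuple graph $Y(G)$. Its nodes are the $d$-tuples of vertices, coloured by atomic type, and the pairs $(i,\bar u)$ with $1\le i\le d$ and $\bar u\in V^{d-1}$, coloured by $i$. A tuple is adjacent to $(i,\bar u)$ if deleting its $i$-th entry gives $\bar u$. Two rounds of WL on $Y(G)$ simulate a round of $d$-WL. Replace the finitely many initial colours by distinct positive numbers of pendant leaves.

To build $f_d(G)$, start from 3-ER. For each shortest cycle $Z$ of $G$, attach one disc along $Z$ for every node of $Y(G)$. For every edge of $Y(G)$, fill the sphere formed by the two corresponding discs with a 3-cell. The result is a regular complex with 1-skeleton $G$.

If $G$ has girth $g$, at most four vertices cut any shortest cycle into arcs shorter than $g/2$. These arcs are unique shortest paths. So there are $O(n^4)$ shortest cycles, and the construction takes polynomial time.

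Suppose CWL($f_d$) does not distinguish $G$ and $H$. Then they have the same number $n$ of vertices. If there are no 3-cells, both are forests. They are then isomorphic, because WL identifies forests.

Otherwise, consider the 2-cells with non-empty co-boundary. Under upper adjacency, they form disjoint copies of $Y(G)$ and of $Y(H)$, respectively. So the WL histograms of $Y(G)$ and $Y(H)$ are proportional. Both graphs have $n^d$ tuple nodes, so the histograms are equal, and $d$-WL does not distinguish $G$ and $H$.

The 2-cells with empty co-boundary are exactly the essential triangles. Strictness thus follows from Theorem 6. ∎

### A.6 Molecular Graph Results

*Proof of Theorem 11.* A block of an outerplanar graph is a bridge, or a Hamiltonian cycle of *outer* edges with non-crossing chords. We do not count isolated vertices as blocks. The rings of a block are its bounded faces. They are linearly independent, and adjacency across chords makes them a tree, the *dual tree*. Every other cycle is the sum of the faces inside it and is longer than each of them. Hence all rings are essential.

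Let $c$ be a common equitable colouring of the lifts of outerplanar graphs $G,H$. We use a standard fact about equitably coloured forests: the colour of a node determines its coloured component, rooted at that node.

*Step 1: blocks.* The edge–ring incidence graph is a forest with one component per block. Define the colour $c(B)$ of a block to be the multiset of its edge colours. By the fact above, the colour of an edge determines the colour of its block and whether it is a bridge, an outer edge or a chord. For an outer edge, it also determines the eccentricity of its ring in the dual tree.

Each vertex of a block lies on exactly two of its outer edges, or on its bridge. So $c(B)$ determines the multiset of vertex colours in $B$, and $c(v)$ determines the multiset of colours of the blocks at $v$. The edge histogram determines the number of blocks of each colour. The vertex–block incidence forests of $G$ and $H$ are thus equitably coloured, with the same incidence numbers and histograms.

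All leaves of these forests are vertices. Each component therefore has even diameter and a unique centre, at which we root it. The colour of a node determines its depth.

*Step 2: edges within a block.* Let $v\in B$. We claim that $c(v)$ and $c(B)$ determine the multiset of colours of the edges of $B$ at $v$. By depth, they determine whether $v$ is a child or the parent of $B$.

If $v$ is a child, then $B$ is the only block of its colour at $v$. The required edges can be picked out by colour from the co-boundary of $v$. If $v$ is the parent, it is the only vertex of its colour in $B$. The required edges can then be picked out from $c(B)$ by the colours of their endpoints.

*Step 3: blocks of equal colour are isomorphic, preserving vertex colours.* This is clear for bridges. Otherwise the two Hamiltonian cycles have equal length. Traverse them from vertices of equal colour, along outer edges of equal colour. The boundary of the current edge determines the colour of the next vertex, and Step 2 determines the colour of the next outer edge. We obtain a colour-preserving isomorphism of the cycles. By Steps 1 and 2, it also preserves eccentricities and degrees within the block.

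These data determine the chords. To see this, walk just inside the Hamiltonian cycle. Near a vertex $v$, the walk crosses $\deg_B(v)-2$ chords and follows a path in the dual tree. Along a path in a tree, eccentricity falls in unit steps, then stays constant for at most one step, and then rises in unit steps. The length of the path and its two end values therefore determine all the values along it.

The full walk crosses each chord twice, once near each endpoint. A step from eccentricity $a$ to $a+1$ crosses the same chord as the cyclically next step from $a+1$ to $a$. The two constant steps, if present, cross the chord dual to the central edge. This recovers every chord.

*Step 4: gluing.* By induction from the leaves, nodes of equal colour in the vertex–block forests have isomorphic vertex-coloured subgraphs below them. At a vertex, match its child blocks by colour. At a block, use Step 3, which sends the parent vertex to the parent vertex because its colour is unique in the block. The roots in $G$ and $H$ have the same multiset of colours, so $G\cong H$. ∎

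*Proof of Example 12.* Colour the vertices with four colours: the $u_i$, the marked vertices, the unmarked interior vertices and the leaves. Colour edges by the colours of their endpoints, and cycles by length.

Each graph has exactly three 6-cycles and eight 9-cycles, and no other cycles. All are induced, and only the 6-cycles are essential. There are three colours of non-pendant edges. Each appears twice on every 6-cycle and three times on every 9-cycle. Every non-pendant edge lies on one 6-cycle and four 9-cycles. Every $u_i$ has two marked and two unmarked neighbours. This is therefore a common equitable colouring for each of the stated liftings.

In $H$, the two marked vertices of a hexagon are joined by two walks of length three. In $G$, any two marked vertices are joined by at most one. Being marked and the number of such walks are determined by $\mathsf C^3$-types, so 3-WL distinguishes the graphs. ∎

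## B Computational Analysis

*Proof of Proposition 4.* In a linear dependency among cycles, a longest member is a sum of other cycles that are no longer than it. So the essential cycles are independent. Their number is at most the dimension $|E|-|V|+\kappa$ of the cycle space.

Compute a minimum cycle basis $\mathcal M$ in polynomial time [24]. By basis exchange, the expansion of any cycle $D$ in $\mathcal M$ uses only cycles of length at most $|D|$. In particular, every essential cycle belongs to $\mathcal M$.

For $Z\in\mathcal M$, extend the coordinate functional of $Z$ to a linear map $\phi_Z:\mathbb F_2^E\to\mathbb F_2$. We claim that $Z$ is inessential iff some cycle $D\ne Z$ has $|D|\le|Z|$ and $\phi_Z(D)=1$. If $Z$ is a sum of other cycles of length at most $|Z|$, one of them has $\phi_Z=1$. Conversely, the expansion of such a $D$ can be solved for $Z$.

Any cycle $D\ne Z$ misses an edge $e$ of $Z$. For each such $e$, the least length of a cycle of $G-e$ with $\phi_Z=1$ is found by breadth-first search in the double cover defined by $\phi_Z$. This decides in polynomial time whether $Z$ is essential. ∎
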